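# Local Sensitivity in Prediction Space: Round-Optimal Improper Importance Sampling for Quasiconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity sampling replaces a sum of $n$ losses by a small weighted subsample, provided the total sensitivity is small. Already for logistic regression and support vector machines, it can equal $n$. Raj, Musco and Mackey proposed measuring sensitivity locally, over a ball of parameters. We localize the *predictions* instead, clipping every model to an interval that depends only on the features. For all nonnegative quasiconvex losses of a real-valued prediction, some such clipping has total sensitivity at most $1+1/\epsilon$, measured relative to the optimal loss, and worsens no model by more than a factor $1+\epsilon$. All guarantees include an arbitrarily small additive tolerance.

If the model class has pseudo-dimension $\Delta$, a comparable clipping can be found by adaptive sampling. With $2r-1$ rounds of $\tilde O(n^{1/r}\Delta (r/\epsilon)^3)$ samples, we obtain with high probability a predictor within a factor $1+\epsilon$ of the best model. No smoothness, boundedness or convexity in the parameters is needed. The exponent $1/r$ is optimal for $2r-1$ rounds, even for linear classification in the plane with arbitrary simultaneous messages. The predictor is improper: it combines several models, which is unavoidable in this generality. The computation on the samples need not take polynomial time. A second algorithm takes $O(r/\epsilon)$ rounds and calls only the usual weighted solver.

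## 1 Introduction

Our subject is the following minimization problem.

**Definition 1 (Finite Sum Problem).** There are $n\ge2$ data points $(a_i,f_i)$. The feature $a_i$ lies in a set $\mathcal A$. The loss $f_i:\mathbb R\to[0,\infty)$ is *quasiconvex*: $f_i(v)\le\max\{f_i(u),f_i(w)\}$ whenever $u\le v\le w$. A class of models $h_x:\mathcal A\to\mathbb R$, $x\in\mathcal X$, is given. For any predictor $h:\mathcal A\to\mathbb R$, put
$$F(h)=\sum_{i=1}^n f_i(h(a_i)),\qquad F^\star=\inf_{x\in\mathcal X}F(h_x).$$
Given $\epsilon>0$ and a tolerance $\xi>0$, find a predictor with $F(h)\le(1+\epsilon)\bar F$, where $\bar F=F^\star+\xi$.

Labels are part of the losses, so a predictor never sees them. The tolerance deals with infima that are zero or unattained, and it enters none of our bounds on samples or rounds. We write $\ell_i(x)=f_i(h_x(a_i))$.

Throughout, $\Delta\ge1$ bounds the *pseudo-dimension* of the class, that is, the VC dimension of the sets $\{(a,c):h_x(a)>c\}$. For linear models on $\mathbb R^d$ we may take $\Delta=d$. Definition 1 covers the logistic, hinge, exponential, quantile, $\ell_p$, Tukey and zero-one losses, applied to linear models or to ReLU networks of a fixed architecture. The letter $C$ denotes a sufficiently large absolute constant, and $\tilde O$ hides logarithmic factors.

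### 1.1 Function Approximation via Sampling Rounds

When $n$ is large, we would like to optimize only over small samples and to consult the full data rarely.

**Definition 2 (Sampling Round).** The algorithm specifies a rule, based on what it has seen so far, that gives each data point a score $w_i>0$. It receives $W=\sum_iw_i$ and $m$ data points drawn independently with probabilities $\mu_i=w_i/W$. The resulting subsampled loss is
$$\widehat F(h)=\frac1m\sum_{s=1}^m\frac{f_{i_s}(h(a_{i_s}))}{\mu_{i_s}}.\tag{1}$$

A round costs one pass over a stream, or one simultaneous message from each machine that holds data.

### 1.2 Sensitivity and Its Barriers

The classical score is the *sensitivity* $\sup_x\ell_i(x)/F(h_x)$. With this score, $\widehat F$ approximates $F$ on the whole class once $m$ exceeds roughly the total sensitivity times a VC dimension times $\epsilon^{-2}$ (Langberg and Schulman, 2010; Feldman and Langberg, 2011).

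Raj, Musco and Mackey (2020) single out two obstacles. The supremum is hard to compute, and the total is often too large. For example, place the features on a circle and use the hinge loss. Each point is then the only one penalized by some affine classifier, so the total sensitivity is $n$.

Their remedy is to take the supremum over a small ball of parameters, and to move the ball by a proximal method. Their sensitivity estimates need a Lipschitz Hessian. Their convergence bounds need convexity, and depend on a strong convexity parameter or on the distance to the optimum. This leaves their motivating question open. Can localization make importance sampling work when the total sensitivity is inherently large, and how many rounds does it take?

### 1.3 Our Approach: Local Sensitivity in Prediction Space

We replace the ball by a *box*, which assigns an interval of allowed predictions to each feature. A model that leaves the box is clipped back into it. The sensitivity of a point over a box is determined by two evaluations of its loss. In the setting of Definition 1, we prove the following.

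1. **A good box always exists** (Theorem 4). It has total sensitivity at most $1+1/\epsilon$, and clipping to it harms every model by at most an $\epsilon$ fraction of its loss, up to the tolerance.

2. **A good box can be found in few rounds** (Theorem 6). With high probability, $2r-1$ rounds of $\tilde O(n^{1/r}\Delta(r/\epsilon)^3)$ samples solve the finite sum problem. For fixed $\Delta$ and $\epsilon$, three rounds need about $\sqrt n$ samples, five need about $n^{1/3}$, and $O(\log n)$ rounds need polylogarithmically many. We do not bound the time spent computing on the samples.

3. **The usual solver suffices with $O(r/\epsilon)$ rounds** (Theorem 9). For convex losses of linear models, with convex constraints and regularizer, this gives $\tilde O(1/\epsilon)$ linear-time passes and convex subproblems with $\tilde O(d/\epsilon^3)$ terms.

4. **The exponent in item 2 is optimal** (Theorem 12). Two sites exchanging $2r-1$ rounds of simultaneous messages need $\Omega(n^{1/r}/r^2)$ bits, whatever kind of predictor they output.

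Our predictors are *improper*, since they combine a few models from the class. If a single model is required, or if quasiconvexity is dropped, $\Omega(n)$ bits can be necessary in any number of rounds (Proposition 13).

### 1.4 Related Work

Logistic regression has no coreset of size $o(n/\log n)$ in the worst case (Munteanu et al., 2018). Positive results assume a bounded complexity measure of the data (Munteanu et al., 2018; Mai et al., 2021), regularization (Alishahi et al., 2026), or growth conditions on the losses (Jambulapati et al., 2024). We avoid these assumptions by allowing several rounds and an improper output. Foster et al. (2018) showed that improper prediction also has statistical advantages for logistic regression.

Our reweighting step comes from the linear programming algorithm of Clarkson (1995), and is close to boosting (Freund, 1995). The multiplier $n^{1/r}$ appears in Assadi et al. (2019), who solve $d$-dimensional linear programs exactly in $O(dr)$ passes. Our number of rounds does not depend on the dimension.

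Boosting gives communication-efficient improper learners for separable binary classification (Daumé et al., 2012; Balcan et al., 2012). Agnostic boosting handles binary classification with noise (Kalai and Kanade, 2009), and Chen et al. (2016) give a distributed version that loses a constant factor. Medians of real-valued models were used by Kégl (2003) and Hanneke et al. (2019). We know of no earlier factor $1+\epsilon$ guarantee for general unbounded losses in a dimension-free number of rounds. The new ingredient is a short list of models that nearly dominates every competitor *point by point*. This property lets us take a median across rounds without losing a constant factor.

Round lower bounds from nested planar constructions are due to Chan and Chen (2007), Kane et al. (2019) and Assadi et al. (2019). Our lower bound adapts this idea, together with round elimination (Miltersen et al., 1998), to obtain exactly the exponent of our algorithm.

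### 1.5 Road Map

Section 2 defines boxes and shows that good ones exist. Section 3 finds them by sampling. Section 4 gives the algorithm that uses a standard solver, and Section 5 gives the lower bounds. All proofs are in the appendix.

## 2 Boxes with Small Total Sensitivity

**Definition 3 (Box, Local Sensitivity, Safety).** A *box* is a pair $B=(h^-,h^+)$ of predictors with $h^-\le h^+$. The *clipped model* is $h_x^B=\min\{h^+,\max\{h^-,h_x\}\}$. The *local sensitivities* and their total are
$$\sigma_B(i)=\frac{\max\{f_i(h^-(a_i)),\,f_i(h^+(a_i))\}}{\bar F},\qquad \mathcal G_B=\sum_{i=1}^n\sigma_B(i).$$
The box is *$\epsilon$-safe* if, for every $x\in\mathcal X$,
$$\sum_{i=1}^n\big(f_i(h^B_x(a_i))-\ell_i(x)\big)_+\le\epsilon\,(F(h_x)+\xi).\tag{2}$$

By quasiconvexity, $\bar F\sigma_B(i)$ bounds the loss of every clipped model at point $i$. The common factor $\bar F$ need not be known in order to sample proportionally to $\sigma_B$. In (2), gains at some points do not offset harm at others, so the bound holds on every subset of the data as well.

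**Theorem 4 (Existence of a Good Box).** For every finite sum problem and every $\epsilon\in(0,1)$, there are at most $1+1/\epsilon$ models whose pointwise minimum and maximum form an $\epsilon$-safe box with $\mathcal G_B\le1+1/\epsilon$. No bound on the pseudo-dimension is needed.

Conversely, for $\epsilon\le1/4$ and $\xi\le1$, there is a problem with $\Delta=1$ in which every $\epsilon$-safe box has $\mathcal G_B=\Omega(1/\epsilon)$.

Inside a box, sensitivity sampling works in the usual way.

**Lemma 5 (Sampling in a Box).** Fix a box $B$, a number $Q\ge1$, and $\epsilon,\delta\in(0,1/2]$. Draw $m$ independent indices, and let $\mu$ be the average of their distributions. Suppose that $\sigma_B(i)\le Q\mu_i$ for all $i$, and that
$$m\ge CQ\epsilon^{-2}\big(\Delta\ln(nQ/\epsilon)+\ln(1/\delta)\big).$$
Then, with probability at least $1-\delta$, the estimate (1) satisfies
$$\big|\widehat F(h_x^B)-F(h_x^B)\big|\le\epsilon\big(F(h_x^B)+\bar F\big)\quad\text{for all }x\in\mathcal X.\tag{3}$$

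Thus, after an $\epsilon$-safe clipping, every finite sum problem has a coreset of size $\tilde O(\Delta/\epsilon^3)$ in the sense of (3). However, the construction behind Theorem 4 starts from a nearly optimal model. The next section finds a box without one.

## 3 Optimization via Sampling in Prediction Space

### 3.1 Algorithmic Intuition

A small sample cannot reveal a few points on which a model has enormous loss. It does reveal the loss after each term is capped in proportion to its sampling probability. We therefore run the construction of Theorem 4 on the capped losses of a sample.

The resulting list of models serves every point except those where a listed model reaches the cap. We *flag* these points and multiply their scores by about $n^{1/r}$. No point can be flagged $r$ times, so each point is served by a majority of $2r-1$ lists. A median then gives a good interval without knowing which lists these are.

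**Algorithm 1 (Box Sampling).** Set
$$T=2r-1,\quad M=\lceil4n^{1/r}\rceil,\quad\alpha=\frac{\epsilon}{36T},\quad\eta=\frac{\alpha}{16M},\quad m=\Big\lceil\frac{C\Delta}{\alpha^2\eta}\ln\frac{nr}{\epsilon\delta}\Big\rceil.$$
Start with all $w_i=1$. For $t=1,\dots,T$:

1. **Sample.** Draw three independent samples of size $m$ from $\mu=\mu^{(t)}\propto w$. For $c>0$, define
$$z_x^c(i)=\min\{1,\ \ell_i(x)/(c\mu_i)\}.$$
2. **Choose a cap.** Let $c_t$ be the least $c\in\{2^j\xi/\eta:j=0,1,\dots\}$ for which some $z_x^c$ has average at most $\eta$ on the first sample. Write $z_x=z_x^{c_t}$, and let $\widehat{\mathbb E}$ denote the average on the second sample.
3. **Build a list.** Start $L_t$ with any $x$ such that $\widehat{\mathbb E}z_x\le7\eta$, and fail if there is none. Then keep appending any $x$ that satisfies
$$\widehat{\mathbb E}\Big(\min_{y\in L_t}z_y-z_x\Big)_+>\alpha\big(\widehat{\mathbb E}z_x+\eta\big),$$
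until none remains.
4. **Reweight.** Flag point $i$ if $z_y(i)=1$ for some $y\in L_t$. Multiply the score of each flagged point by $M$.

Output the box $B$ given by
$$h^-=\operatorname*{median}_{t\le T}\ \min_{y\in L_t}h_y,\qquad h^+=\operatorname*{median}_{t\le T}\ \max_{y\in L_t}h_y.$$
Also output the estimate $\widehat F$ formed by (1) from the $Tm$ points of the third samples, with probabilities $\bar\mu=\frac1T\sum_t\mu^{(t)}$.

Step 4 only defines the next scoring rule. The score of any point can be recomputed from the stored lists, caps and totals $W$. Each iteration is therefore a single sampling round.

### 3.2 Approximation Guarantee

**Theorem 6 (Main Result).** Consider a finite sum problem with pseudo-dimension at most $\Delta$, an integer $r\ge1$, and $\epsilon,\delta\in(0,1/2]$. Algorithm 1 uses $2r-1$ sampling rounds, each of size
$$O\Big(n^{1/r}\,\Delta\,\frac{r^3}{\epsilon^3}\,\log\frac{nr}{\epsilon\delta}\Big).$$
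With probability at least $1-\delta$:

1. the box $B$ is built from $O(r^2/\epsilon)$ models and is $\epsilon$-safe;
2. its total local sensitivity is $\mathcal G_B=O(r^2/\epsilon)$;
3. the estimate $\widehat F$ satisfies (3).

In that event, any $\hat x$ that minimizes $\widehat F(h^B_x)$ to additive error $\epsilon\xi$ satisfies
$$F(h^B_{\hat x})\le(1+16\epsilon)\,(F^\star+\xi).$$

The proof rests on two lemmas.

**Lemma 7 (One Round).** Condition on the rounds before $t$. With probability at least $1-\delta/(2T)$, round $t$ does not fail, $|L_t|\le8/\alpha$, and $c_t\le8\bar F/\eta$. In the same event, the set $U_t$ of points not flagged in round $t$ satisfies
$$\sum_{i\notin U_t}\mu^{(t)}_i\le\frac1M,\qquad\qquad\sum_{i\in U_t}\max_{y\in L_t}\ell_i(y)\le\frac{128\bar F}{\alpha},\tag{4}$$
$$\sum_{i\in U_t}\Big(\min_{y\in L_t}\ell_i(y)-\ell_i(x)\Big)_+\le36\alpha\,(F(h_x)+\xi)\quad\text{for all }x\in\mathcal X.\tag{5}$$

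**Lemma 8 (Few Flags).** If (4) holds in every round, then each point belongs to at least $r$ of the sets $U_1,\dots,U_T$.

## 4 An Algorithm that Uses a Standard Solver

Steps 2 and 3 of Algorithm 1 are nonconvex searches, even when $F$ is convex. With a factor $O(1/\epsilon)$ more rounds, we can replace them by ordinary weighted training. We can also include a regularizer $\gamma:\mathcal X\to[0,\infty)$. Let
$$\bar F_\gamma=\inf_x\big(F(h_x)+\gamma(x)\big)+\xi.$$
A *solver* takes a sample and returns an $x$ for which $\widehat F(h_x)+\gamma(x)$ is at most $1+\epsilon$ times its infimum, plus $\epsilon\xi$.

**Algorithm 2 (Trimmed Ensemble).** Set
$$T=\Big\lceil\frac r\epsilon\Big\rceil,\quad M=\lceil2n^{1/r}\rceil,\quad\eta=\frac\epsilon{28M},\quad K=\Big\lceil13\ln\frac{3T}\delta\Big\rceil,\quad m=\Big\lceil\frac{C\Delta}{\epsilon^2\eta}\ln\frac n{\epsilon\delta}\Big\rceil.$$
Start with all $w_i=1$. For $t=1,\dots,T$:

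1. Draw $K+1$ independent samples of size $m$ from $\mu\propto w$.
2. Run the solver on each of the first $K$. Let $x_t$ be the solution whose objective value on its own sample is smallest.
3. Let $c_t$ be the least $c\ge0$ such that at most a $3\eta$ fraction of the last sample has $\ell_i(x_t)>c\mu_i$.
4. Flag the points with $\ell_i(x_t)>c_t\mu_i$, and multiply their scores by $M$.

Let $h_{(1)}(a)\le\dots\le h_{(T)}(a)$ be the sorted values of $h_{x_1}(a),\dots,h_{x_T}(a)$.

**Theorem 9.** Consider a finite sum problem with pseudo-dimension at most $\Delta$, an integer $1\le r\le\log_2n$, and $\epsilon,\delta\in(0,1/4]$. Given a solver, Algorithm 2 uses $\lceil r/\epsilon\rceil$ sampling rounds of size $\tilde O(n^{1/r}\Delta/\epsilon^3)$. With probability at least $1-\delta$,
$$\frac1{T-2r}\sum_{j=r+1}^{T-r}F(h_{(j)})+\frac1T\sum_{t=1}^T\gamma(x_t)\le(1+20\epsilon)\bar F_\gamma.$$
If all $f_i$ are convex, the first term may be replaced by the loss of the trimmed mean $\frac1{T-2r}\sum_{j=r+1}^{T-r}h_{(j)}$.

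For nonconvex losses, one more pass evaluates the predictors $h_{(j)}$ and selects the best.

**Corollary 10 (Linear Models).** Let $h_x(a)=a^\top x$ on $\mathbb R^d$, with data matrix $A$, and let $f_i$, $\gamma$ and $\mathcal X$ be convex. A trimmed mean of $O(\epsilon^{-1}\log n)$ linear models attains the guarantee of Theorem 9. Computing it takes $\tilde O(1/\epsilon)$ solver calls on convex problems with $\tilde O(d/\epsilon^3)$ terms, plus
$$O\big((\operatorname{nnz}(A)+n)\,\epsilon^{-1}\log n\big)+\operatorname{poly}\big(d,1/\epsilon,\log(n/\delta)\big)$$
arithmetic operations and function evaluations.

The same algorithm handles cross-entropy, although its predictions are vectors.

**Corollary 11 (Cross-Entropy).** Let each model give a strictly positive distribution $p_x(\cdot\mid a)$ on a finite label set. Suppose that the functions $(a,y)\mapsto-\ln p_x(y\mid a)$ have pseudo-dimension at most $\Delta$. Run Algorithm 2 on the losses $\ell_i(x)=-\ln p_x(y_i\mid a_i)$, with $\gamma=0$ and parameters as in Theorem 9. Its models can be combined into a conditional distribution $\bar p$ such that, with probability at least $1-\delta$,
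$$\sum_i-\ln\bar p(y_i\mid a_i)\le(1+3\epsilon)(1+20\epsilon)\bar F.$$
The number of labels affects the sample size only through $\Delta$, and does not affect the number of rounds.

## 5 Lower Bounds

Suppose that the data are split between two sites with shared randomness. In a *simultaneous round*, each site sends a message of $s$ bits, which may depend on its own data and on all messages of earlier rounds. The output may be any predictor determined by the messages and the shared randomness.

**Theorem 12.** Let $n\ge2^{r+1}$. Consider a protocol with $2r-1$ simultaneous rounds. Suppose that, on every linearly separable set of at most $n$ labelled points in the plane with $O(\log n)$-bit coordinates, its output classifies all the points correctly with probability at least $2/3$. Then
$$s\ge\frac{\lfloor(n/2)^{1/r}\rfloor}{576\,r^2}.$$

On separable data, affine models have $F^\star=0$ for the hinge, logistic and zero-one losses. A predictor with loss at most $1/2$ classifies every point correctly. The theorem therefore applies to each of these losses, for every finite approximation factor and additive error $1/2$.

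To simulate a sampling round, each site sends its total score and $m$ draws from its own data. On these instances this costs $O(m\log n+b)$ bits when the scores are $b$-bit integers. Algorithm 1 has $b=O(r+\log n)$. For planar classification and fixed $\epsilon$, Theorems 6 and 12 thus match up to factors polynomial in $r$ and $\log n$.

**Proposition 13.** A two-site protocol that achieves $F(h)\le\rho F^\star+1/2$ with probability $2/3$, for any finite $\rho$, needs $\Omega(n)$ bits in total in each of the following cases, regardless of the number of rounds.

1. The output must belong to the model class. This holds for the hinge loss and a suitable finite class of affine models in the plane.
2. The losses need not be quasiconvex. This holds for the class of constant models, even with arbitrary output predictors.

## 6 Conclusion

For nonnegative quasiconvex losses and classes of finite pseudo-dimension, localizing predictions removes the dependence of importance sampling on the global total sensitivity. The price is an improper output and several rounds, and the tradeoff between rounds and the exponent of $n$ is tight.

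Several questions remain. We do not know whether convex problems admit a polynomial-time algorithm with the round count of Theorem 6. The factor $\epsilon^{-3}$ may be improvable. Finally, Theorem 12 concerns simultaneous rounds, and a streaming algorithm that adapts within a pass might achieve a better exponent.

# Appendix

## A Uniform Sampling Bounds

**Lemma 14.** Let $\hat g$ be the average of $m$ independent variables in $[0,1]$, and let $\bar g$ be its mean. For $\lambda\in(0,1]$ and $\beta>0$,
$$\Pr\big[|\hat g-\bar g|>\lambda\bar g+\beta\big]\le2e^{-\lambda\beta m}.$$

*Proof.* For $u\in[0,1]$ we have $e^{\pm\lambda u}\le1\pm\lambda u+\lambda^2u$. Hence $\mathbb E\,e^{\pm\lambda m(\hat g-\bar g)}\le e^{\lambda^2m\bar g}$. Apply Markov's inequality for each sign. ∎

**Lemma 15.** Let $\phi_1,\dots,\phi_n:\mathbb R\to[0,1]$ be quasiconvex, and put $z_x(i)=\phi_i(h_x(a_i))$. For an integer $k\ge0$, let $\mathcal Z_k$ consist of all functions $z_x$ and all functions $(\min_{y\in L}z_y-z_x)_+$ with $1\le|L|\le k$.

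Let $\widehat{\mathbb E}g$ be the average of $g$ over $m$ independent indices, not necessarily identically distributed, and let $\mathbb Eg$ be its expectation. Let $\lambda,\beta,\delta\in(0,1/2]$ and
$$m\ge\frac C{\lambda\beta}\Big((k+1)\Delta\ln\frac n\beta+\ln\frac1\delta\Big).$$
Then, with probability at least $1-\delta$, every $g\in\mathcal Z_k$ satisfies $|\widehat{\mathbb E}g-\mathbb Eg|\le\lambda\mathbb Eg+\beta$.

*Proof.* Round every value of $z_x$ down to a multiple of $\beta/4$. For $1\le j\le4/\beta$, the set $\{v:\phi_i(v)<j\beta/4\}$ is an interval. The rounded function is therefore determined by at most $8n/\beta$ fixed comparisons of the form $h_x(a_i)>c$ or $h_x(a_i)\ge c$.

Comparisons shattered by finitely many models remain shattered when each weak comparison is replaced by a strict one with a slightly smaller threshold. So no more than $\Delta$ of them are shattered. By the Sauer–Shelah lemma, there are at most $N=(8n/\beta+1)^\Delta$ rounded functions.

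Substituting rounded functions into $g\in\mathcal Z_k$ gives a function $\tilde g$ with values in $[0,1]$ and $\|g-\tilde g\|_\infty\le\beta/4$. There are at most $2N^{k+1}$ such functions. By Lemma 14 and a union bound, with probability at least $1-\delta$ they all satisfy
$$|\widehat{\mathbb E}\tilde g-\mathbb E\tilde g|\le\lambda\mathbb E\tilde g+\beta/4.$$
Passing from $\tilde g$ back to $g$ adds at most $(2+\lambda)\beta/4$. ∎

## B Boxes with Small Total Sensitivity

*Proof of Theorem 4.* Start a list $L$ with a model of loss at most $\bar F$. Write $b_i=\min_{y\in L}\ell_i(y)$ for the current list. Keep appending any $x$ that satisfies
$$\sum_i(b_i-\ell_i(x))_+>\epsilon(F(h_x)+\xi).$$
Appending $x$ lowers $\sum_ib_i$ by exactly the left side. This sum starts at no more than $\bar F$ and stays nonnegative. The appended models therefore satisfy $\sum(F(h_x)+\xi)\le\bar F/\epsilon$. Each term is at least $\bar F$, so at most $1/\epsilon$ models are appended.

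Let $h^-$ and $h^+$ be the minimum and maximum of the listed models. Then
$$\bar F\mathcal G_B\le\sum_{y\in L}F(h_y)\le(1+1/\epsilon)\bar F.$$
The clipped prediction $h_x^B(a_i)$ lies between $h_x(a_i)$ and any given listed prediction at $a_i$. Quasiconvexity gives $f_i(h_x^B(a_i))\le\max\{\ell_i(x),b_i\}$. The stopping rule now implies (2).

For the converse, let $N=\lfloor1/(4\epsilon)\rfloor$ and take the features $1,\dots,N$. Each feature carries two data points, with losses $|1-v|$ and $N|v|$. The models are the indicators $h_j$ of single features. They have pseudo-dimension at most one, and each has loss $2N-1$. Thus $\bar F\le2N$.

Applying (2) to $h_j$ gives $|1-h_j^B(j)|\le2N\epsilon\le1/2$. Hence $h^+(j)\ge1/2$ for every $j$, and $\mathcal G_B\ge N\cdot(N/2)/(2N)=N/4$. ∎

*Proof of Lemma 5.* Let $\phi_i(v)$ be the value of $f_i$ at the clipping of $v$ to $[h^-(a_i),h^+(a_i)]$, divided by $Q\bar F\mu_i$. If $\mu_i=0$, the numerator vanishes and we put $\phi_i=0$. Each $\phi_i$ is quasiconvex with values in $[0,1]$. Moreover,
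$$Q\bar F\,\mathbb Ez_x=F(h_x^B),\qquad Q\bar F\,\widehat{\mathbb E}z_x=\widehat F(h_x^B).$$
Apply Lemma 15 with $k=0$, $\lambda=\epsilon$ and $\beta=\epsilon/Q$. ∎

## C Analysis of Box Sampling

*Proof of Lemma 7.* Let $\mathbb E$ denote expectation under $\mu=\mu^{(t)}$. For every $c>0$,
$$c\,\mathbb Ez_x^c=\sum_i\min\{c\mu_i,\ell_i(x)\}\le F(h_x).\tag{6}$$
Fix a cap $c$ that does not depend on the sample under consideration. Apply Lemma 15 with $\phi_i=\min\{1,f_i/(c\mu_i)\}$, $k=\lfloor8/\alpha\rfloor$, $\lambda=1/2$ and $\beta=\alpha\eta/2$. Except with probability $\delta/(6T)$, the averages over that sample satisfy
$$\widehat{\mathbb E}g\le2\mathbb Eg+\alpha\eta,\qquad\mathbb Eg\le2\widehat{\mathbb E}g+\alpha\eta\qquad\text{for all }g\in\mathcal Z_k.\tag{7}$$
We use (7) at most twice on the first sample and once on the second.

*The cap.* Let $c^+$ be the least grid value that is at least $4\bar F/\eta$. Since $\bar F\ge\xi$, we have $c^+\le8\bar F/\eta$. Choose $x^\star$ with $F(h_{x^\star})\le\bar F$. By (6), $\mathbb Ez^{c^+}_{x^\star}\le\eta/4$. By (7) at $c^+$, the average of $z^{c^+}_{x^\star}$ on the first sample is at most $\eta$. Therefore $c_t\le c^+$.

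Call a grid value $c$ *bad* if $\mathbb Ez_x^c>3\eta$ for all $x$. Because $z_x^c$ is nonincreasing in $c$, the bad values form an initial segment of the grid that excludes $c^+$. If there are any, apply (7) to the first sample at the largest one. At that cap, and hence at every smaller cap, all $z_x^c$ have sample average greater than $\eta$. So $c_t$ is not bad.

*The list.* Condition on the first sample and apply (7) to the second at $c_t$. Some $x$ has $\mathbb Ez_x\le3\eta$, and thus $\widehat{\mathbb E}z_x\le7\eta$. Step 3 therefore does not fail.

The quantity $\widehat{\mathbb E}\min_{y\in L_t}z_y$ starts at no more than $7\eta$. It drops by more than $\alpha(\widehat{\mathbb E}z_x+\eta)$ when $x$ is appended. Since $\alpha\le1/8$, the final list satisfies
$$\sum_{y\in L_t}\big(\widehat{\mathbb E}z_y+\eta\big)\le8\eta+\frac{7\eta}\alpha\le\frac{8\eta}\alpha.$$
Hence $|L_t|\le8/\alpha$, and (7) gives
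$$\sum_{y\in L_t}\mathbb Ez_y\le\frac{16\eta}\alpha=\frac1M.\tag{8}$$

*Proof of (4).* A flagged point has $\sum_{y\in L_t}z_y(i)\ge1$, so (8) bounds the flagged probability by $1/M$. For $i\in U_t$ and $y\in L_t$, we have $\ell_i(y)=c_t\mu_iz_y(i)$. The second sum in (4) is therefore at most $c_t\cdot16\eta/\alpha\le128\bar F/\alpha$.

*Proof of (5).* Fix $x$ and put $g=(\min_{y\in L_t}z_y-z_x)_+$. The stopping rule and two uses of (7) give
$$\mathbb Eg\le2\alpha\big(2\mathbb Ez_x+\alpha\eta+\eta\big)+\alpha\eta\le4\alpha\,\mathbb Ez_x+4\alpha\eta.$$
We always have $\ell_i(x)\ge c_t\mu_iz_x(i)$, so the left side of (5) is at most $c_t\mathbb Eg$. By (6),
$$c_t\mathbb Eg\le4\alpha F(h_x)+32\alpha\bar F\le36\alpha(F(h_x)+\xi).\qquad∎$$

*Proof of Lemma 8.* Flagged points carry at most a $1/M$ fraction of the total score, so the total at most doubles in each round. It ends at no more than $2^{2r-1}n<M^r$. A point flagged $r$ times would alone have score at least $M^r$. So each point is flagged in at most $r-1$ of the $2r-1$ rounds. ∎

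*Proof of Theorem 6.* The sample size follows from the parameter choices. With probability at least $1-\delta/2$, the conclusions of Lemma 7 hold in all rounds. Assume that they do. The lists then contain at most $8T/\alpha=O(r^2/\epsilon)$ models in total.

Fix a point $i$ and let $G_i=\{t:i\in U_t\}$, so that $|G_i|\ge r$. Let $v_t^-$ and $v_t^+$ be the smallest and largest predictions at $a_i$ of the models in $L_t$. The median of $2r-1$ numbers lies between the minimum and maximum of any $r$ of them. Thus, for each sign,
$$\min_{t\in G_i}v_t^\pm\le h^\pm(a_i)\le\max_{t\in G_i}v_t^\pm.\tag{9}$$

*Safety.* Suppose that $h_x(a_i)>h^+(a_i)$. By (9), some $t\in G_i$ has $v_t^+\le h^+(a_i)$. The clipped prediction $h^+(a_i)$ then lies between $h_x(a_i)$ and each prediction of $L_t$. Therefore
$$f_i(h_x^B(a_i))\le\max\Big\{\ell_i(x),\ \min_{y\in L_t}\ell_i(y)\Big\}.$$
The case $h_x(a_i)<h^-(a_i)$ is symmetric, and otherwise clipping has no effect. In every case,
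$$\big(f_i(h_x^B(a_i))-\ell_i(x)\big)_+\le\sum_{t\in G_i}\Big(\min_{y\in L_t}\ell_i(y)-\ell_i(x)\Big)_+.$$
Sum over $i$ and use (5). Since $36\alpha T=\epsilon$, this proves (2).

*Sensitivity.* By (9), the interval $[h^-(a_i),h^+(a_i)]$ lies between two predictions of models listed in rounds from $G_i$. Hence
$$\bar F\sigma_B(i)\le\max_{t\in G_i}\ \max_{y\in L_t}\ell_i(y).\tag{10}$$
Summing over $i$ and using (4) gives $\mathcal G_B\le128T/\alpha=O(r^2/\epsilon)$.

*The estimate.* Point $i$ is unflagged in the rounds of $G_i$, so the right side of (10) is at most $\max_tc_t\mu_i^{(t)}$. Therefore $\sigma_B(i)\le(8T/\eta)\bar\mu_i$.

The third samples influence neither the scores nor the box. Conditional on all other samples, they are $Tm$ independent draws with average distribution $\bar\mu$. Lemma 5 with $Q=8T/\eta$ gives (3), except with probability $\delta/2$.

*The minimizer.* Choose $x^\star$ with $F(h_{x^\star})\le\bar F$. Safety gives $F(h^B_{x^\star})\le(1+2\epsilon)\bar F$. Applying (3) to $\hat x$ and to $x^\star$,
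$$(1-\epsilon)F(h^B_{\hat x})\le\widehat F(h^B_{x^\star})+2\epsilon\bar F\le\big((1+\epsilon)(1+2\epsilon)+3\epsilon\big)\bar F\le(1+7\epsilon)\bar F.$$
For $\epsilon\le1/2$, we have $(1+7\epsilon)/(1-\epsilon)\le1+16\epsilon$. ∎

## D Analysis of the Trimmed Ensemble

We use the following inequality of Feige (2006). If $X_1,\dots,X_m$ are independent and nonnegative, each with mean one, then $\Pr[\sum_sX_s<m+1]\ge1/13$.

*Proof of Theorem 9.* Fix $x^\star$ with $F(h_{x^\star})+\gamma(x^\star)\le\bar F_\gamma$, and condition on the rounds before $t$. We use three events, each of which fails with probability at most $\delta/(3T)$.

First, by Feige's inequality, each sample has $\widehat F(h_{x^\star})\le(1+1/m)F(h_{x^\star})$ with probability at least $1/13$. (This is trivial if $F(h_{x^\star})=0$.) By the choice of $K$, one of the first $K$ samples has this property. So, on the sample that produced $x_t$,
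$$\widehat F(h_{x_t})+\gamma(x_t)\le(1+\epsilon)^2\bar F_\gamma+\epsilon\xi\le(1+4\epsilon)\bar F_\gamma.$$

Second, let $c^+=4\bar F_\gamma/\eta$ and $z_x(i)=\min\{1,\ell_i(x)/(c^+\mu_i)\}$. Apply Lemma 15 to each of the $K$ samples, with $k=0$, $\lambda=\epsilon$ and $\beta=\epsilon\eta/4$. It gives
$$(1-\epsilon)\,c^+\mathbb Ez_{x_t}\le\widehat F(h_{x_t})+\epsilon\bar F_\gamma.$$
Combining the two bounds,
$$c^+\mathbb Ez_{x_t}+\gamma(x_t)\le\frac{1+5\epsilon}{1-\epsilon}\bar F_\gamma\le(1+8\epsilon)\bar F_\gamma.\tag{11}$$
In particular, the set $\{i:\ell_i(x_t)>c^+\mu_i\}$ has probability at most $\mathbb Ez_{x_t}\le\eta$.

Third, as $c$ varies there are at most $n+1$ sets $\{i:\ell_i(x_t)>c\mu_i\}$, and they are independent of the last sample. By Lemma 14, the probability $p$ and sample frequency $\hat p$ of each such set satisfy $\hat p\le2p+\eta$ and $p\le2\hat p+\eta$. It follows that $c_t\le c^+$, and that the flagged set has probability at most $7\eta=\epsilon/(4M)$.

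Assume that these events hold in all rounds. Since $\epsilon T\le2r$, the final total score is at most
$$n(1+\epsilon/4)^T\le ne^{r/2}<M^r.$$
So every point is flagged fewer than $r$ times.

Let $\Sigma_i$ be the sum of the $T-r$ smallest values among $\ell_i(x_1),\dots,\ell_i(x_T)$. It is at most the sum over the rounds in which $i$ is unflagged. Since $c_t\le c^+$, the unflagged losses in round $t$ total at most $c^+\mathbb Ez_{x_t}$. Summing (11) over the rounds gives
$$\sum_i\Sigma_i+\sum_t\gamma(x_t)\le(1+8\epsilon)T\bar F_\gamma.\tag{12}$$

Sort the $T$ predictions at $a_i$. By quasiconvexity, the largest loss in any consecutive block occurs at one of its ends. Delete such an end $r$ times. The remaining block has total loss $\Sigma_i$ and contains positions $r+1,\dots,T-r$. Hence
$$\sum_{j=r+1}^{T-r}f_i(h_{(j)}(a_i))\le\Sigma_i.$$
Divide (12) by $T-2r\ge(1-2\epsilon)T$, and note that $(1+8\epsilon)/(1-2\epsilon)\le1+20\epsilon$. The claim for convex losses follows from Jensen's inequality. ∎

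*Proof of Corollary 10.* Take $r=\lfloor\log_2n\rfloor$, so that $n^{1/r}\le4$, and store the scores explicitly. Each round computes $Ax_t$, evaluates $n$ losses, and builds a prefix-sum table for sampling. All remaining work involves only the samples. ∎

*Proof of Corollary 11.* Regard $(a_i,y_i)$ as the feature, $-\ln p_x(y\mid a)$ as the model, and $|\cdot|$ as the loss. Then (12) holds with probability at least $1-\delta$.

Fix $a$ and write $p_t(y)=p_{x_t}(y\mid a)$. For each label $y$, let $J_y$ index the $T-r$ largest values of $p_t(y)$. Put
$$g(y)=\prod_{t\in J_y}p_t(y)^{1/(T-2r)},\qquad\theta=\frac{T-r}{T-2r},\qquad\kappa=1+\log_2\theta\le1+3\epsilon.$$
We claim that $\sum_yg(y)^\kappa\le1$.

For any two labels $y\ne y'$, choose $J\subseteq J_y\cap J_{y'}$ of size $T-2r$. By the AM–GM inequality, $g(y)$ is at most the average of $p_t(y)$ over $J$, and likewise for $y'$. Thus $g(y)+g(y')\le1$.

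Let $y_0$ maximize $g$. Every other label has $g(y)\le1/2$. Taking $y'=y_0$ above, we get
$$g(y)^\kappa\le\frac{g(y)}\theta\le\frac1{T-r}\sum_{t\in J_{y_0}}p_t(y).$$
The outer inequality also holds for $y=y_0$, by AM–GM over $J_{y_0}$. Summing over all labels proves the claim.

Define $\bar p(y\mid a)\propto g(y)^\kappa$. Then $\bar p(y\mid a)\ge g(y)^\kappa$, so $-\ln\bar p(y_i\mid a_i)\le\kappa\Sigma_i/(T-2r)$. Now apply (12). ∎

## E Lower Bounds

*Proof of Theorem 12.* Put $D=2r$ and $q=\lfloor(n/2)^{1/r}\rfloor\ge2$. Consider the $q$-ary tree of depth $D$, with leaves $v\in\{0,\dots,q-1\}^D$.

*Geometry.* Let $\rho=25q^2$ and $\zeta_j=v_j\rho^{-j}$. Place leaf $v$ at the point $(X(v),Y(v))$, and assign it a slope $\kappa(v)$, where
$$X(v)=\sum_j\zeta_j,\qquad Y(v)=\frac12\sum_{i,j}(-1)^{\min(i,j)}\zeta_i\zeta_j,\qquad\kappa(v)=\sum_j(-1)^j\zeta_j.$$
The coordinates have $O(D\log q)=O(\log n)$ bits.

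Let another leaf $w$ first differ from $v$ in position $p$, and put $e_j=(w_j-v_j)\rho^{-j}$. Expanding,
$$Y(w)-Y(v)-\kappa(v)\big(X(w)-X(v)\big)=\frac12\sum_{i,j\ge p}(-1)^{\min(i,j)}e_ie_j+\sum_{i>j\ge p}\big((-1)^j-(-1)^i\big)\zeta_ie_j.$$
The term $\frac12(-1)^pe_p^2$ has magnitude at least $\rho^{-2p}/2$. Since $|e_j|,|\zeta_j|\le q\rho^{-j}$, the other terms total at most $12q^2\rho^{-2p-1}<\rho^{-2p}/2$ in magnitude. So $w$ lies strictly above the line through $v$ with slope $\kappa(v)$ if $p$ is even, and strictly below it if $p$ is odd.

*The input.* Give each internal node an independent uniform pointer to one of its children. Site A knows the pointers at even depths, including the root, and site B knows those at odd depths. Each site also has its own independent fair bit for every leaf.

A site holds a leaf if its bit there is one and the path to the leaf obeys all of that site's pointers along it. Site A labels its points $+1$, and site B labels its points $-1$. There are at most $2q^r\le n$ points.

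Let $V_j$ be the node at depth $j$ reached by following all pointers. A leaf other than $V_D$ that is held by A first differs from $V_D$ in an even position. One held by B first differs in an odd position. If exactly one site holds $V_D$, which has probability $1/2$, a slight shift of the line through $V_D$ therefore separates the data.

Let $\mathcal E$ be the event that exactly one site holds $V_D$ and the output classifies it correctly. Then $\Pr[\mathcal E]\ge1/3$. Fix the randomness of the protocol so that this still holds.

*Ordering the messages.* Let B speak first in odd rounds and A in even rounds, and merge consecutive messages from the same site. This gives $D$ alternating messages of at most $2s$ bits each, starting with B. Message $j+1$ is sent by the site that does not know the pointers at depth $j$.

*Round elimination.* Let $\Pi_j$ be the first $j$ messages. Let $Z_j$ be the contents, both pointers and bits, of the subtree at $V_j$. Let $\tau_j$ be the least total variation distance between the law of $(\Pi_j,V_j,Z_j)$ and a law under which $Z_j$ is uniform and independent of $(\Pi_j,V_j)$. Clearly $\tau_0=0$. We claim that
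$$\tau_{j+1}\le\tau_j+\sqrt{s/q}.\tag{13}$$

Fixing $\Pi_j$ and $V_j$ restricts the two independent inputs to a product set, so they remain conditionally independent. Hence, given $(\Pi_j,V_j,Z_j)$, the law of the next message $R$ depends on $Z_j$ only through the sender's part of it. Extend this conditional law to arguments of probability zero, keeping the same property.

Now replace the law of $(\Pi_j,V_j,Z_j)$ by the closest ideal law in the definition of $\tau_j$, and generate $R$ by the same conditional law. This changes the joint law by at most $\tau_j$. In the ideal experiment, the contents $Z^{(1)},\dots,Z^{(q)}$ of the child subtrees are independent and uniform. The pointer $P$ at $V_j$ is uniform and independent of these contents and of $(\Pi_j,V_j,R)$. Therefore
$$I\big(Z^{(P)};R\mid\Pi_j,V_j,P\big)=\frac1q\sum_{p=1}^qI\big(Z^{(p)};R\mid\Pi_j,V_j\big)\le\frac{H(R)}q\le\frac{2s\ln2}q.$$
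By Pinsker's inequality, the joint law is within $\sqrt{s/q}$ of one in which $Z^{(P)}$ is uniform and independent of $(\Pi_j,R,V_j,P)$. This proves (13).

Finally, $Z_D$ is the pair of bits at $V_D$, and the output at that leaf is determined by $(\Pi_D,V_D)$. Under any ideal law, $\mathcal E$ thus has probability at most $1/4$. Hence
$$\frac1{12}\le\tau_D\le2r\sqrt{s/q},$$
which is the stated bound. ∎

*Proof of Proposition 13.* Deciding whether two sets $S_A,S_B\subseteq\{1,\dots,N\}$ intersect, with error probability at most $1/3$, requires $\Omega(N)$ bits (Kalyanasundaram and Schnitger, 1992). By adding a dummy element, we may assume that both are proper subsets. Take $N=\lfloor n/2\rfloor$, and let each site hold data point $i$ exactly when $i$ is outside its set.

For case 1, let $a_1,\dots,a_N$ be distinct points on the unit circle, with losses $f_i(v)=(1-v)_+$. The models are $h_j(a)=\lambda(1-a_j^\top a)-1$ for $j\le N$, where $\lambda$ is so large that $h_j(a_i)\ge1$ whenever $i\ne j$. Then $F(h_j)=0$ if $j\in S_A\cap S_B$, and $F(h_j)\ge2$ otherwise.

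For case 2, let all features coincide, so that a predictor amounts to one number $v$. Put $f_i(v)=0$ for $v\in\{1,\dots,N\}\setminus\{i\}$, and $f_i(v)=1$ otherwise. The total loss is zero if $v\in S_A\cap S_B$, and at least one otherwise.

In both cases, if the sets intersect, the output identifies a common element with probability at least $2/3$. The sites can check this element with two more bits, which decides intersection. ∎
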